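# Optimal Online Pricing of Paths with Economies of Scale

Claude

*Autonomous unpublished manuscript*

## Abstract

Blum, Mansour and Yang showed that goods with gently decreasing marginal costs can be allocated online within a constant factor of the minimum cost. Their buyers want one item each, are drawn iid, and are numerous compared to the items. We study buyers who need bundles: the $r$ items are the edges of a known undirected network, and each of $n$ buyers must buy a path between two vertices.

Suppose that $x$ copies of edge $e$ cost $c_e x^{1-\alpha}$, where $0<\alpha<1$, and let $h=\lceil\log_2(2\min\{n,r\})\rceil$. We determine the best competitive ratio up to absolute constants. It is $\Theta(h^{\alpha})$ for adversarial arrivals and $\Theta(\min\{\frac1{1-\alpha},h\})$ for arrivals in random order. One deterministic, polynomial-time posted-price mechanism attains both bounds. In particular, for fixed $\alpha$ it is constant-competitive on every network for any number of iid buyers. The upper bounds extend to a different cost curve on each edge, provided all average costs decay at polynomial rates with exponents in a fixed interval $[\gamma,\alpha]\subset(0,1)$.

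## 1 Introduction

Picture a ferry company serving a group of islands. One at a time, merchants ask for a standing shipment between two islands, and each must be given a route at once and for good. Busy crossings use larger boats, which cost less per crate. The company would therefore like to steer merchants onto common crossings, even if this sends some of them out of their way. It does not know who will come next, and its only instrument is a board listing a fare for each crossing. Each merchant reads the board and takes the cheapest route. How should the fares be set?

Blum, Mansour and Yang [6] asked this kind of question for customers who want any one item from a list. If all the cost lies in the first copy of an item, their problem is set cover, and a logarithmic loss is unavoidable. They found that the logarithm disappears when the $t$-th copy costs $t^{-\alpha}$. A policy learned from an initial sample is then within a factor of about $1/(1-\alpha)$ of optimal. Their argument uses three assumptions: customers want single items, they are iid, and there are enough of them to estimate the cost of every policy.

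The ferry company faces a logarithm of its own. If all the cost lies in the first copy, its problem is online Steiner forest, whose competitive ratio is $\Theta(\log n)$ [4, 17]. For general concave costs it is online buy-at-bulk network design. We ask how much of this logarithm survives under costs like those of [6]. In random order none of it survives, even if buyers are far fewer than items. In adversarial order exactly its $\alpha$-th power survives.

### 1.1 Our Results and Techniques

Let $a_e(x)$ be the average cost per copy when $x$ copies of edge $e$ are produced.

**Assumption 1.1.** There are $0<\gamma\le\alpha<1$ such that, for every edge $e$ and all reals $1\le x\le y$,
$$ (y/x)^{\gamma}\ \le\ a_e(x)/a_e(y)\ \le\ (y/x)^{\alpha}. $$

Put $\kappa=\max\{\alpha/\gamma,\ (1-\gamma)/(1-\alpha)\}$. Throughout, $O(\cdot)$ hides a factor depending only on $\kappa$. The *power costs* $c_ex^{1-\alpha}$ have $\kappa=1$, so for them all hidden constants are absolute.

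**Theorem 1.2.** *Suppose each buyer needs one path in a known undirected network whose costs satisfy Assumption 1.1. There is a deterministic polynomial-time posted-price mechanism, which does not know $n$, such that:*

1. *in every arrival order, its cost is $O(h^\alpha)\,\mathrm{OPT}$, where $h=\lceil\log_2(2\min\{n,r\})\rceil$;*
2. *in uniformly random order, its expected cost is $O\big(\frac1{1-\alpha}\big)\mathrm{OPT}$.*

Part 2 covers iid buyers from an unknown distribution, by conditioning on the multiset of requests. The mechanism only needs to observe past purchases, and its prices never rise.

**Theorem 1.3.** *For power costs, every randomized online algorithm has competitive ratio $\Omega(h^\alpha)$ in adversarial order and $\Omega(\min\{\frac1{1-\alpha},h\})$ in random order. This holds on series-parallel networks, even for algorithms that assign paths directly and have unlimited time.*

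The $\alpha$-poly cost $\sum_{\tau\le t}\tau^{-\alpha}$ of [6] lies between $t^{1-\alpha}$ and $t^{1-\alpha}/(1-\alpha)$. For fixed $\alpha$, its optimal ratios are therefore also $\Theta(h^\alpha)$ and $\Theta(1)$.

The main obstacle is that a network as cheap as a spanning tree may have to stretch distances by a logarithmic factor. We show that discounts can replace short routes. For a subsidy proportional to the length of a tree, *every* pair of its vertices can be offered a bulk rate proportional to their distance in the original network (Theorem 3.4). Some routes are long, but their long parts use a few heavily discounted links.

Since this guarantee covers pairs that have not been seen, it lets us generalize from a sample without uniform convergence. For adversarial arrivals we instead open hubs wherever enough endpoints have accumulated. We charge different distance scales to disjoint pieces of each buyer's optimal path, and this reduces the loss from $h$ to $h^\alpha$.

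### 1.2 Related Work

Online pricing with increasing marginal costs was studied in [5], which notes that decreasing costs are difficult to model with adversarial buyers. We take the allocate-all objective and the cost regime from [6]. Our buyers are of a different kind, and we make no claim about the list model of that paper.

When all edges share one concave curve up to scaling, tree embeddings give a randomized $O(\log|V|)$-competitive algorithm [2, 11]. Gupta, Ravi, Talwar and Umboh [16] give a deterministic $O(\log n)$ ratio for a single sink. For edge-dependent curves, polylogarithmic ratios are known online [8] and $O(\log n)$ is known offline [14]. General concave costs are hard to approximate within a power of the logarithm [1]. Constant online ratios are known for Steiner problems with a known iid distribution [13], and Charikar and Karagiozova [9] use a random order as an algorithmic device. We know of no published sublogarithmic competitive ratio for power costs with arbitrary pairs in general networks.

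We borrow several ideas. Building a Steiner forest on a sample and analyzing it by strict cost shares is due to Gupta, Kumar, Pál and Roughgarden [15], and we use the shares of [12]. Lemma 4.2 applies the prize-collecting clustering of [3]. Lemma 3.3 is an online, priced version of superclustering for spanners and emulators [10, 18]. The shrinking tree in Theorem 3.4 is in the spirit of credit arguments for light spanners [7]. Splitting a concave cost into rent-or-buy levels, and choosing a level by counting nearby terminals, both appear in [16].

## 2 Model, Definitions, and Notation

### 2.1 Buyers

The items are the $r$ edges of a connected undirected graph $G=(V,E)$. Buyer $j\in\{1,\dots,n\}$ has two distinct *terminals* $s_j,t_j\in V$. She needs one copy of each edge of some path between them.

### 2.2 Production cost

Producing $x$ copies of $e$ costs $f_e(x)=x\,a_e(x)$, where $a_e$ is positive and satisfies Assumption 1.1. We set $a_e(x)=a_e(1)$ for $x<1$. Then $f_e$ is nondecreasing, $a_e$ is nonincreasing, and
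$$a_e(\theta x)\le\theta^{-\alpha}a_e(x)\qquad(x>0,\ 0<\theta\le1).\tag{1}$$

### 2.3 Allocation problem

Every buyer must be served. Before each arrival the seller posts a price on every edge. The buyer then takes a cheapest path, breaking ties arbitrarily. If $x_e$ buyers use $e$, the seller's cost is $\sum_e f_e(x_e)$. We fix an allocation of simple paths that is optimal in hindsight, with loads $x_e^*$ and cost OPT.

Running times count operations on real numbers, including evaluations of the costs. They are polynomial in $n$, $r$ and $\log(\max_e f_e(1)/\min_e f_e(1))$.

## 3 Structural Results and Pricing Policies

### 3.1 Plans and prices

We regard each edge as a segment, so that paths may end inside edges. A *link* is a path with a *capacity* $L>0$, and a *plan* is a finite collection of links. A link covering a fraction $\theta$ of edge $e$ contributes $\theta f_e(L)$ to the plan's *subsidy*.

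The *rate* at a point of $e$ is the minimum of $a_e(1)$ and the values $a_e(L)$ of the links through that point. The price of $e$ is its average rate, and parts of edges are priced by integrating the rate. A walk between two vertices contains a path of whole edges, so any walk bounds what a buyer pays.

A *rule* maintains a growing plan, using only the terminals of earlier buyers. Its *bill* is its final subsidy plus all the buyers' payments.

**Lemma 3.1.** *The production cost under a rule is at most its bill.*

*Proof.* We have $f_e(x)\le x\,a_e(1)$. Also $f_e(x)\le f_e(L)+x\,a_e(L)$ for every $L$, by considering $x\le L$ and $x>L$. Averaging over the points of $e$ shows that $f_e(x_e)$ is at most the subsidy on $e$ plus $x_e$ times its final price. Every user of $e$ paid at least that price. ∎

Let $Q=\max\{2^{1/\alpha},2^{1/(1-\gamma)}\}$ and $A=8^{1/\gamma}$. For each *level* $k\ge0$, define
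$$M_k=Q^k,\qquad \pi_k=M_k^{-\gamma},\qquad b_k=M_k\pi_k,\qquad \ell_k(e)=a_e(M_k)/\pi_k .$$
Thus $\pi_k$ decreases and $b_k$ increases. Let $d_k$ be the shortest-path distance under the lengths $\ell_k$. For power costs, all the $d_k$ coincide. The empty plan prices $e$ at $\ell_0(e)$.

**Lemma 3.2.**

(a) $\ell_k/2\le\ell_{k+1}\le\ell_k$.

(b) *For $y>0$,* $\ \sum_k\pi_k\ell_k(e)\min\{y,M_k\}=O(f_e(y))$.

(c) *For all $k,i\ge0$ there is a capacity whose links have, per unit of $\ell_k$-length, subsidy $O(b_kA^{i-1}8^{-i})$ and price $O(\pi_{k+1}8^{-i})$. We say that such links have grade $(k,i)$.*

*Proof.* (a) The ratio $\ell_{k+1}(e)/\ell_k(e)$ lies in $[Q^{\gamma-\alpha},1]$. Since $\alpha-\gamma\le\min\{\alpha,1-\gamma\}$, we have $Q^{\alpha-\gamma}\le2$.

(b) A term with $M_k\le y$ is at most $f_e(y)(M_k/y)^{1-\alpha}$. A term with $M_k>y$ is at most $f_e(y)(\max\{1,y\}/M_k)^\gamma$. Both series are geometric, and both $Q^{1-\alpha}$ and $Q^\gamma$ are at least $2^{1/\kappa}$.

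(c) Let $L=M_k$ if $Q=2^{1/\alpha}$, and $L=M_{k+1}$ otherwise. In the first case $\pi_k\le2\pi_{k+1}$, and in the second $b_{k+1}=2b_k$. In both cases $f_e(L)\le2b_k\ell_k(e)$ and $a_e(L)\le2\pi_{k+1}\ell_k(e)$.

Use capacity $LA^{i-1}$. Its average cost is at most $8^{\kappa-i}a_e(L)$, by (1) for $i=0$ and by Assumption 1.1 for $i\ge1$. This gives the price bound. Multiplying by the capacity gives the subsidy bound. ∎

### 3.2 Structural results

In this subsection $k$ is fixed, and lengths in $G$ are measured by $\ell_k$. We first handle one distance scale.

**Lemma 3.3.** *Let $\rho>0$, and let $Z$ be a finite set of points that grows online. We can maintain a growing plan of subsidy $O(b_k\rho|Z|)$ that joins any two points of $Z$ within distance $\rho$ at price $O(\pi_{k+1}\rho)$.*

*Proof.* Let $Z_0=Z$ and $\rho_i=5^i\rho$. A point $z\in Z_i$ is *crowded* if at least $A$ points of $Z_i$, including $z$, lie within distance $\rho_i$ of it. While $z$ is not crowded, we keep it linked to all these points.

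When $z$ becomes crowded, we link it to a *parent* in $Z_{i+1}$ within distance $2\rho_i$. If there is none, we add $z$ to $Z_{i+1}$ as its own parent. All links made for $Z_i$ are shortest paths of grade $(k,i)$.

The points of $Z_{i+1}$ are more than $2\rho_i$ apart, and each is crowded in $Z_i$. Hence $|Z_i|\le|Z|A^{-i}$. Each point of $Z_i$ creates at most $A$ links, each of length at most $2\rho_i$. The subsidy is therefore at most
$$\sum_i |Z|A^{-i}\cdot A\cdot2\rho_i\cdot O(b_kA^{i-1}8^{-i})=O(b_k\rho|Z|).$$

Suppose $u,v\in Z_i$ are within distance $\rho_i$. If either is not crowded, they are linked. Otherwise we move to their parents, which are within distance $5\rho_i=\rho_{i+1}$, and repeat. This process ends because $Z_i$ is eventually empty. The price is at most $\sum_i4\rho_i\cdot O(\pi_{k+1}8^{-i})=O(\pi_{k+1}\rho)$. ∎

Applying this lemma to a tree separately at every scale would charge its length once per scale. The next theorem charges it only once.

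**Theorem 3.4.** *For any forest $F\subseteq G$, we can efficiently find a plan of subsidy $O(b_k\ell_k(F))$ that joins any two vertices $s,t$ in the same component of $F$ at price $O(\pi_{k+1}d_k(s,t))$.*

*Proof.* It suffices to treat one tree $T$, of length $W$. We maintain an abstract rooted tree $\Gamma$ with edge lengths, together with a map from $\Gamma$ into $G$ that does not increase distances. Initially $\Gamma=T$. The image of everything that ever belongs to $\Gamma$ is covered by links of grade $(k,1)$, which we call the *trunk*. Each vertex $s$ of $T$ has a *position* in $\Gamma$, initially $s$ itself.

We work in rounds. The scale $\rho$ starts at the shortest edge length of $G$ and grows by a factor of 12 per round. The last round is the first with $\rho\ge W$. We keep the following invariant: at the start of round $\rho$, every vertex of $T$ reaches its position by a trunk walk of length at most $\rho$. A round has three steps.

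*Step 1: prune.* Delete each non-root point of $\Gamma$ whose farthest descendant is at distance less than $\rho$. Move each deleted position to its nearest surviving ancestor, a distance of at most $\rho$.

Let $\lambda$ be the number of non-root leaves that remain. A path of length $\rho$ was deleted below each of them, so $\Gamma$ has lost length at least $\lambda\rho$.

*Step 2: serve.* Call a pair $s,t$ of vertices of $T$ *stretched* if $d_k(s,t)\le\rho$ but their positions are more than $20\rho$ apart in $\Gamma$. The images of these positions are within $5\rho$ of each other in $G$.

Among the positions of vertices in stretched pairs, choose a maximal set $Z$ with pairwise $\Gamma$-distances greater than $20\rho$. Apply Lemma 3.3 to the image of $Z$, with radius $45\rho$.

Every pair with $d_k(s,t)\le\rho$ is now joined at price $O(\pi_{k+1}\rho)$. If it is not stretched, the trunk joins it within length $24\rho$. If it is stretched, each vertex reaches a point of $Z$ along the trunk within length $22\rho$. These two points of $Z$ are within $20\rho+5\rho+20\rho$ of each other in $G$.

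*Step 3: shorten.* If $Z$ is empty, do nothing. Otherwise $\lambda\ge1$, and the root, leaves and branch points of $\Gamma$ number at most $2\lambda$ in total. The closed $\Gamma$-balls of radius $10\rho$ around the points of $Z$ are disjoint. So at least $|Z|-2\lambda$ of them contain none of these special points. Each such ball is a path made of two *arms* of length $10\rho$.

For the center $z$ of each such ball, let $z'$ be the other position of one of its stretched pairs. Draw an arc from $z$ to the center of the ball containing $z'$, if there is one. This digraph has no loops and has out-degree at most one, so it is 3-colorable. We can therefore choose a set $Z'$ of at least $(|Z|-2\lambda)/3$ of these centers such that no $z'$ with $z\in Z'$ lies in a ball centered in $Z'$.

For each $z\in Z'$, add an edge $zz'$ of length $5\rho$ to $\Gamma$, mapped onto a shortest path of $G$. We claim that $|Z'|$ open arms can then be deleted so as to leave a tree.

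To see this, take the old tree and contract each connected piece that lies outside the open arms of $Z'$. The result is a tree whose edges are these $2|Z'|$ arms. In it, each new edge joins a different center to a non-center, so the new edges form a forest. Extend this forest to a spanning tree using arms. Exactly $|Z'|$ arms are left out, which proves the claim.

Delete those arms, and move the positions on them to their centers. Every vertex now reaches its position within $\rho+\rho+10\rho=12\rho$, so the invariant is restored.

*Accounting.* In this round, the length of $\Gamma$ falls by some amount
$$\delta\ \ge\ \lambda\rho+5\rho|Z'|\ \ge\ \rho|Z|/2,$$
and the trunk grows by at most $5\rho|Z'|\le\delta$. The values $\delta$ sum to at most $W$. So the trunk has length at most $2W$, and the values $\rho|Z|$ sum to at most $2W$. The total subsidy is $O(b_kW)$.

Finally, each pair $s,t$ is served in the first round with $\rho\ge d_k(s,t)$, and in that round $\rho\le12\,d_k(s,t)$. Each round adds $O(|V|)$ vertices to $\Gamma$, so the construction takes polynomial time. ∎

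## 4 Buyers in Random Order

For a collection $R$ of vertex pairs, let $\mathrm{SF}(R)$ be the minimum length of a forest connecting each pair. Write $d_{G/F}$ for distance after contracting the forest $F$. We use the following form of the 3-strict cost shares for the primal-dual Steiner forest algorithm.

**Theorem 4.1** (Fleischer, Könemann, Leonardi and Schäfer [12]). *For any edge lengths $\ell$, a deterministic polynomial-time algorithm maps each set $R$ of pairs to a forest $F(R)$ connecting them, such that*
$$\ell(F(R))\le2\,\mathrm{SF}(R),\qquad \sum_{j\in R}d_{G/F(R-j)}(s_j,t_j)\le3\,\mathrm{SF}(R).$$

The theorem extends to multisets by running the algorithm on the underlying set, since a repeated pair contributes zero to the sum.

A short path in $G/F$ may pass through many components of $F$. The next lemma lets us use just one. Isolated vertices count as components.

**Lemma 4.2.** *Any forest $F$ can be efficiently extended to a forest $F^+$ with $\ell(F^+)\le3\ell(F)$ and the following property. For all vertices $s,t$, some component $C$ of $F^+$ satisfies $d(s,C)+d(t,C)\le2\,d_{G/F}(s,t)$.*

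*Proof.* See Appendix A. ∎

**Algorithm: $SamplePlan(m)$.** Let $K$ be the first level with $M_K>m$.

0. For $k\le K$, apply Theorem 4.1 to the first $m_k=\lfloor m/M_k\rfloor$ buyers, with lengths $\ell_k$. Call the resulting forest $F_k$, and extend it to $F_k^+$. Note that $F_K^+$ is empty.
1. For $k<K$, call two components of $F_k^+\cup F_{k+1}^+$ *close* if their $d_k$-distance is at most six times the smaller of their $\ell_k$-lengths. Take a spanning forest of the closeness relation, and add a shortest path for each of its edges. Let $E_k$ be a spanning forest of the resulting subgraph of $G$.
2. Apply Theorem 3.4 to each $E_k$ at level $k$, and return all the links.

In step 1, root the closeness forest and charge each added path to its child component. This gives
$$\ell_k(E_k)=O\big(\ell_k(F_k)+\ell_{k+1}(F_{k+1})\big).\tag{2}$$

**Lemma 4.3.** *For distinct vertices $s,t$, let $g_k$ be the minimum of $d_k(s,C)+d_k(t,C)$ over the components $C$ of $F_k^+$. Then $SamplePlan(m)$ joins $s$ and $t$ at price $O(\sum_{k\le K}\pi_kg_k)$.*

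*Proof.* Let $D_k=d_k(s,t)$, and let $q$ be the first level with $g_q>D_q/2$. It exists because $g_K=D_K$. If $q=0$, the undiscounted price $D_0<2g_0$ suffices.

Otherwise, for each $k<q$, choose $u_k,v_k$ in one component of $F_k^+$ with $d_k(s,u_k)+d_k(t,v_k)=g_k$. This component has $\ell_k$-length at least $D_k-g_k\ge D_k/2$.

Suppose $k+1<q$. By Lemma 3.2(a), the components chosen at levels $k$ and $k+1$ both have $\ell_k$-length at least $D_k/4$. Moreover,
$$d_k(u_k,u_{k+1})+d_k(v_k,v_{k+1})\le g_k+2g_{k+1}\le\tfrac32D_k.$$
Hence they lie in equal or close components of $F_k^+\cup F_{k+1}^+$, and so in one component of $E_k$.

Now follow the route $s,u_0,\dots,u_{q-1},v_{q-1},\dots,v_0,t$. The first and last hops cost at most $g_0$ together. By Theorem 3.4, the two hops between levels $k$ and $k+1$ cost $O(\pi_{k+1}(g_k+g_{k+1}))$. The middle hop has both ends in one component of $E_{q-1}$, at $d_{q-1}$-distance at most $\frac32D_{q-1}\le6g_q$. It therefore costs $O(\pi_qg_q)$. ∎

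### 4.1 Generalization Result

Prices learned from $m$ buyers are good for the next $m$, whatever the size of the network.

**Theorem 4.4.** *Suppose the order is uniformly random and $1\le m<n$. The subsidy of $SamplePlan(m)$, plus the payments under it of buyers $m+1,\dots,\min\{2m,n\}$, has expectation $O((m/n)^{1-\alpha})\,\mathrm{OPT}$.*

*Proof.* Put $y_e=mx_e^*/n$ and $R_k=\sum_e\ell_k(e)\min\{M_k,y_e\}$. The optimal paths of $u$ random buyers connect their pairs, and they use edge $e$ with probability at most $ux_e^*/n$. So, under $\ell_k$, these buyers satisfy
$$\mathbb E[\mathrm{SF}]\le\sum_e\ell_k(e)\min\{1,ux_e^*/n\}.\tag{3}$$
Taking $u=m_k$ gives $\mathbb E[\ell_k(F_k)]\le2R_k/M_k$. By (2) and Theorem 3.4, the expected subsidy is $O(\sum_k\pi_kR_k)$.

Fix $j>m$. Buyer $j$ and the first $m_k$ buyers form a random set of size $m_k+1$, of which $j$ is a uniformly random member. Theorem 4.1, Lemma 4.2 and (3) show that her value of $g_k$ satisfies
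$$\mathbb E[g_k]\le6\sum_e\ell_k(e)\min\Big\{\frac1{m_k+1},\frac{x_e^*}{n}\Big\}\le\frac{6R_k}{m}.$$
By Lemma 4.3, the expected payments also total $O(\sum_k\pi_kR_k)$.

By Lemma 3.2(b), this sum is $O(\sum_ef_e(y_e))$. By (1), $f_e(y_e)\le(m/n)^{1-\alpha}f_e(x_e^*)$. ∎

### 4.2 Online Performance Guarantee

The rule $Sample$ starts with the empty plan. For $m=1,2,4,\dots$, it adds $SamplePlan(m)$ just before buyer $m+1$.

**Theorem 4.5.** *In uniformly random order, the expected bill of $Sample$ is $O(\frac1{1-\alpha})\,\mathrm{OPT}$.*

*Proof.* The first buyer pays $d_0(s_1,t_1)\le\mathrm{OPT}$. For the others, sum Theorem 4.4 over the powers of two below $n$. The factors $(m/n)^{1-\alpha}$ add up to at most $1/(1-2^{-(1-\alpha)})=O(\frac1{1-\alpha})$. ∎

## 5 Buyers in Adversarial Order

A *scale* is now any integer power of two, and a *cell* is a pair $(k,\rho)$ of a level and a scale. The two terminals of buyer $j$ *take part* in cell $(k,\rho)$ if $\rho\le2d_k(s_j,t_j)$. Terminals of different buyers are counted separately, even when they are at the same vertex.

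**Algorithm: $Hubs$.** After each purchase, process the buyer's two terminals in turn. For a terminal $\sigma$, do the following in each cell $(k,\rho)$ in which it takes part.

0. Count the terminals so far, including $\sigma$, that take part in the cell and lie within $d_k$-distance $\rho$ of $\sigma$. If the count is less than $M_k$, call $\sigma$ *lonely* in this cell.
1. If $\sigma$ is not lonely, assign it a hub of the cell within $d_k$-distance $3\rho$. If there is none, first open a hub at $\sigma$.

For every cell $(k,\rho)$, maintain the plan of Lemma 3.3 at level $k$ and radius $9\rho$. Its point set consists of the hubs of the three cells $(k,\rho)$, $(k,2\rho)$ and $(k+1,\rho)$.

Only polynomially many cells need attention. Levels with $M_k$ above the current number of terminals have no hubs. Cells with $9\rho<\min_e\ell_k(e)$ contribute no links of positive length.

Let $H(k,\rho)$ and $U(k,\rho)$ be the final numbers of hubs and lonely terminals in a cell. Define
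$$S_k=\sum_\rho\rho\,\big(M_kH(k,\rho)+U(k,\rho)\big).$$

**Lemma 5.1.** *The bill of $Hubs$ is $O(\sum_k\pi_kS_k)$.*

*Proof.* A hub of cell $(k,\rho)$ belongs to at most three of the point sets. By Lemma 3.3 it accounts for subsidy $O(b_k\rho)=O(\pi_kM_k\rho)$. So the total subsidy is within the claimed bound.

A link of capacity $L$ lowers the rate on $e$ by at most $a_e(1)-a_e(L)\le f_e(L)$. A buyer therefore pays at most her price *after* her terminals are processed, plus the subsidy added while processing them. It remains to bound this later price.

Fix a buyer $j$. Let $\tau_k$ be the largest scale in which she takes part at level $k$. Then $d_k(s_j,t_j)<\tau_k$ and $\tau_{k+1}\le\tau_k\le2\tau_{k+1}$. Let $\lambda_k$ be the largest scale at which one of her terminals is lonely at level $k$, or zero if there is none. Note that $\lambda_0=0$, and that both terminals have hubs at all scales in $(\lambda_k,\tau_k]$.

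Whenever the hubs involved exist, the plan of cell $(k,\rho)$ offers each of the following moves at price $O(\pi_{k+1}\rho)$, since each spans $d_k$-distance at most $9\rho$:

- between a terminal's hubs in $(k,\rho)$ and $(k,2\rho)$;
- between a terminal's hubs in $(k,\rho)$ and $(k+1,\rho)$;
- between the two terminals' hubs in $(k,\rho)$, if $\rho=\tau_k$.

Choose a scale $\eta$ so small that the hubs in $(0,\eta)$ are at the terminals themselves. Put $\rho_0=\eta$, and $\rho_k=\max\{2\lambda_{k-1},2\lambda_k,\eta\}$ for $k\ge1$. Let $q$ be the first level with $\rho_q>\tau_q$. It is at most the first level with $M_k>2n$, because there $\lambda_k=\tau_k$.

Start each terminal at its hub in $(0,\rho_0)$. For $k=0,\dots,q-2$, move one scale at a time from $(k,\rho_k)$ to $(k,\rho_{k+1})$, and then to $(k+1,\rho_{k+1})$. At level $q-1$, move up to scale $\tau_{q-1}<2\rho_q$ and join the two sides. All scales used at level $k$ lie in $(\lambda_k,\tau_k]$, so all these hubs exist. The price is
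$$O\Big(\sum_{k<q}\pi_{k+1}(\rho_k+\rho_{k+1})\Big)=O\Big(\sum_k\pi_k\lambda_k+q\eta\Big).$$
Let $\eta\to0$. Summed over buyers, the values $\lambda_k$ total at most $\sum_\rho\rho\,U(k,\rho)$. ∎

**Lemma 5.2.** $S_k\le56\sum_e\ell_k(e)\min\{hM_k,x_e^*\}$.

*Proof.* Write $M=M_k$, and measure lengths by $\ell_k$. If a terminal takes part in $(k,\rho)$, define its *segment* at scale $\rho$ as follows. Walk from the terminal along its buyer's optimal path, and take the part between lengths $\rho/4$ and $\rho/2$. Let $x_\rho(z)$ count the segments of scale $\rho$ through the point $z$, and put
$$I_\rho=\int_G\min\{M,x_\rho(z)\}\,dz.$$

*One scale.* Terminals whose segments share a point are within distance $\rho$ of each other. If they are all lonely, then the last to be processed counted all of them, so there are fewer than $M$. Hence $U(k,\rho)\,\rho/4\le I_\rho$.

Each hub has some number $N\ge M$ of participating terminals within distance $\rho$. Their segments lie within $3\rho/2$ of the hub. If $\nu(z)$ of these segments contain $z$, then $\min\{M,x_\rho(z)\}\ge\nu(z)M/N$. So the ball of radius $3\rho/2$ around the hub contributes at least $M\rho/4$ to $I_\rho$. These balls are disjoint, because the hubs are more than $3\rho$ apart. Hence $MH(k,\rho)\,\rho/4\le I_\rho$.

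Together these bounds give $S_k\le8\sum_\rho I_\rho$.

*All scales.* Let $R=\sum_e\ell_k(e)\min\{M,x_e^*\}$, $D=R/M$ and $\mu=\min\{n,r\}$. A terminal's segments at different scales do not overlap. We split the scales into three ranges.

- **$\rho>4D$.** The optimal paths of any set of at most $M$ buyers have total length at most $R=MD$. Each buyer taking part in this range has a path longer than $2D$. Since $\lfloor M\rfloor\ge M/2$, there are fewer than $\lfloor M\rfloor$ such buyers. Their paths thus have total length at most $R$, and this range contributes at most $2R$.
- **$\rho\le D/\mu$.** There are at most $2n$ segments of scale $\rho$, and every point on them is within $\rho/2$ of an end of its edge. Their union has length at most $\mu\rho$, so $I_\rho\le M\mu\rho$. This range contributes at most $2R$.
- **The remaining scales.** There are at most $\log_2\mu+3\le3h$ of them. Also $\sum_\rho x_\rho(z)\le2x_e^*$ almost everywhere on $e$. They contribute at most $\sum_e\ell_k(e)\min\{3hM,2x_e^*\}$.

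Thus $\sum_\rho I_\rho\le7\sum_e\ell_k(e)\min\{hM,x_e^*\}$. ∎

### 5.1 Online Performance Guarantees

**Theorem 5.3.** *In every arrival order, the bill of $Hubs$ is $O(h^\alpha)\,\mathrm{OPT}$.*

*Proof.* By Lemmas 5.1, 5.2 and 3.2(b), the bill is
$$O\Big(\sum_e h\sum_k\pi_k\ell_k(e)\min\{M_k,x_e^*/h\}\Big)=O\Big(\sum_eh\,f_e(x_e^*/h)\Big).$$
By (1), $h\,f_e(x/h)\le h^\alpha f_e(x)$. ∎

*Proof of Theorem 1.2.* Simulate both $Sample$ and $Hubs$. The *current bill* of a rule is the subsidy of its present plan plus what the earlier buyers would have paid under that rule. Before each arrival, select the rule with the smaller current bill. Add to our own plan any of its links that we do not yet have.

Let $B$ be the smaller of the two final bills. For each rule that is ever selected, consider the last buyer for whom this happens. Its current bill is then at most $B$. This amount covers all the links it contributed, and the payments of all earlier buyers for whom it was selected. That last buyer pays at most OPT.

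Our bill is therefore at most $2B+2\,\mathrm{OPT}$. The theorem follows from Lemma 3.1 and Theorems 4.5 and 5.3. ∎

## 6 Lower Bounds

We use the diamond graphs of Imase and Waxman [17]. Repeating requests to defeat a random order is also a known device (see [13]).

*Proof of Theorem 1.3.* Fix an integer $H\ge1$. Start with one *span* of generation 0 and length 1. For $i\le H$, replace each span of generation $i$ by two parallel *branches*. Each branch consists of two spans of generation $i+1$ in series, each of half the length. The $4^{H+1}$ spans of generation $H+1$ are the edges, and $c_e$ is the length of $e$.

Call the initial span *hidden*. Each hidden span of generation at most $H$ chooses one of its branches uniformly and independently. The two spans in that branch are its *children*, and they are hidden too. The hidden edges form a path of length 1.

Each hidden span $g$ of generation $i<H$ has a request: connect the midpoint of its chosen branch to its left end. Any path serving this request crosses a child of $g$ from end to end. It therefore crosses a whole branch of that child, of length $2^{-i-1}$.

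Suppose the request arrives before every request of a proper descendant of $g$. The input so far is then independent of the choices made by the children of $g$. With probability at least $1/2$, the algorithm crosses an unchosen branch of one of these children. The unchosen branches of distinct hidden spans share no edges, and every used edge costs at least its length. These costs therefore add up over all $g$.

*Adversarial order.* Present each request once, generation by generation. There are $2^H-1$ buyers, and the algorithm's expected cost is at least
$$\sum_{i<H}2^i\cdot\tfrac12\cdot2^{-i-1}=H/4.$$
Routing everyone on the hidden path gives loads of at most $H$, so $\mathrm{OPT}\le H^{1-\alpha}$. For some choice of the hidden path, the ratio is at least $H^\alpha/4$.

*Random order.* Include $4^{H-i}$ copies of each request of generation $i$, so that $n\le2\cdot4^H$. The requests of the proper descendants of $g$ have fewer copies in total than the request of $g$. So with probability at least $1/2$, a copy of the request of $g$ precedes all of them. The algorithm's expected cost is at least $H/8$.

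If $H\le1/(1-\alpha)$, then $\mathrm{OPT}\le n^{1-\alpha}\le8$, and the ratio is at least $H/64$.

In both constructions, $\log_2(2\min\{n,r\})=\Theta(H)$. Taking $H$ as large as the size bound allows, and at most $1/(1-\alpha)$ in the second construction, proves the theorem. ∎

## A Proof of Lemma 4.2

We run the prize-collecting clustering of [3] in $G/F$. Each vertex $v$ of $G/F$ has a budget $\phi_v$, equal to the length of the component it represents.

*Growth.* Start with singleton clusters. A cluster $S$ is *active* while one of its members has budget left. An active cluster raises a variable $y_S$ at unit speed, paying from its members' budgets. An edge between two clusters becomes tight when the variables of all past and present clusters that it leaves sum to its length. We then select the edge and merge the two clusters. Growth ends when all budgets are exhausted.

*Pruning.* Call a past or present cluster $S$ *spent* if $\sum_{S'\subseteq S}y_{S'}=\sum_{v\in S}\phi_v$. While some spent cluster has exactly one selected edge leaving it, discard that edge. Let $F^+$ be $F$ together with the surviving edges.

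*Length.* Consider any moment of the growth, and contract the clusters present at that moment. The surviving edges form a forest in which no inactive cluster is a leaf. So the active clusters have average degree at most two. Integrating over time, the surviving edges have length at most $2\sum_Sy_S=2\ell(F)$.

*Distances.* Let $P$ be a shortest $s$–$t$ path in $G/F$. Let $S_v$ be the smallest spent cluster containing $v$. All of the budget of $v$ was paid to clusters $S$ with $v\in S\subseteq S_v$.

Call a vertex $v\in P$ *minor* if $P\not\subseteq S_v$. In that case $P$ crosses the boundary of every cluster to which $v$ paid. The variables of the clusters whose boundaries $P$ crosses sum to at most $\ell(P)$. Hence the budgets of the minor vertices total at most $\ell(P)$.

If $u,v\in P$ are both non-minor, then $u\in S_v$ and $v\in S_u$, so $S_u=S_v$. Every spent cluster then contains both of them or neither. The selected path between them crosses the boundary of each spent cluster an even number of times, so pruning never discards one of its edges. Thus all non-minor vertices lie in one component $C$ of $F^+$.

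Walk along $P$ from $s$ to the first non-minor vertex, and backwards from $t$ to the last one. In $G$, crossing the component of a minor vertex $v$ adds length at most $\phi_v$. So $d(s,C)+d(t,C)\le2\ell(P)$. If all vertices of $P$ are minor, the same expansion gives $d(s,t)\le2\ell(P)$, and we take $C$ to be the component of $s$. ∎
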